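# Stochastic Payoffs in Game-Theoretic LLM Alignment: Possibility and Limits of Preference Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-theoretic alignment trains a large language model (LLM) to play the Nash solution of a zero-sum game whose payoff is a mapping of pairwise human preferences. Shi et al. (2025) proved that no smooth mapping, chosen without knowing the number of responses, makes this solution equal to the preference-matching policy. We ask whether the obstruction survives when the mapping is stochastic, with independent noise for each pair of responses. For every $\varepsilon>0$, we construct one mapping under which every response receives, on average, at least a $1-\varepsilon$ fraction of its target probability, whatever the rewards and the number of responses. We then show that with one random sign per pair, a single realization of the game gives any fixed group of responses its target probability, up to a mean squared error of the order of the target's collision probability. Finally, we prove that no stochastic mapping makes a single realization uniformly close to the target in total variation. This lower bound needs no moment or regularity assumption, and it shows that our rate for groups is optimal.

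## 1 Introduction

Large language models (LLMs) are commonly aligned using human comparisons between pairs of responses. Reinforcement learning from human feedback (RLHF) fits a reward $r$ to these comparisons through the Bradley–Terry–Luce (BTL) model

$$\mathcal P(y\succ y'\mid x)=\frac{e^{r(x,y)}}{e^{r(x,y)}+e^{r(x,y')}}, \tag{1.1}$$

where $x$ is the prompt. Nash learning from human feedback (NLHF) instead solves the zero-sum game with payoff $\mathcal P$ (Munos et al., 2024). Under (1.1) and without regularization, both methods put all probability on the best response, even if it wins only narrowly. To keep minority opinions represented, Xiao et al. (2024) proposed aiming for the *preference-matching policy*

$$\pi^*(y\mid x)=\frac{e^{r(x,y)}}{\sum_{y'}e^{r(x,y')}}. \tag{1.2}$$

Shi et al. (2025) asked whether a different payoff could reach this target. For each prompt, they considered

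$$\max_{\pi}\min_{\pi'}\ \sum_{y,y'}\pi(y)\,\pi'(y')\,\Psi\big(\mathcal P(y\succ y')\big), \tag{1.3}$$

where the mapping $\Psi$ may depend neither on the target nor on the number $n$ of responses. Their Theorem 5.1 states that no smooth choice makes every $\pi^*$ the unique Nash solution.

That theorem concerns deterministic mappings. Its authors point out that their framework also accommodates a stochastic $\Psi$, which they view as a model of estimation error. We treat the randomness as a design choice: the payoff matrix is drawn once, and the resulting game is then solved. Can suitable noise produce preference matching?

The question would be easy if noise could be attached to responses, since perturbing each reward by a Gumbel variable and taking the best response gives a sample from (1.2). A stochastic mapping cannot do this. It sees one number, does not know which responses are being compared, and shares no randomness between different pairs. Nevertheless, we show that it can achieve two forms of preference matching that are out of reach of every deterministic mapping. We also identify a stronger form that remains impossible.

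### 1.1 Summary of Contributions

Our results, collected in Table 1, are the following.

- **Matching on average.** Let $\Psi(t)=\big(t/((1-t)X)\big)^\beta$, with $X$ standard exponential. The Nash solution satisfies $\mathbb E\pi_i\ge(1-C\beta^{-2})\pi_i^*$ for every response, where $C$ is an absolute constant (Theorem 3.2). The order $\beta^{-2}$ is sharp for this mapping (Proposition 3.3).
- **Matching for groups.** Let $\Psi(t)=\pm(1-t)/t$, with antisymmetric fair signs. In a single realization, every fixed set of responses gets its target probability up to a root mean squared error $O(\|\pi^*\|_2)$ (Theorem 4.1).
- **Impossibility in total variation.** For every stochastic mapping, there are targets from which a single realization stays a constant distance away with probability at least $1/3$ (Theorem 5.1). Hence the rate for groups is optimal (Corollary 5.2).

**Table 1.** Worst-case error of mappings that are independent of $n$ and have unique Nash solutions.

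| Requirement | Deterministic $\Psi$ | Stochastic $\Psi$ |
|---|---|---|
| On average, all responses | at least a constant | arbitrarily small |
| One realization, a fixed group | at least a constant | of order $\lVert\pi^*\rVert_2$ |
| One realization, total variation | at least a constant | at least a constant |

### 1.2 Related Works

Azar et al. (2024) introduced general mappings of the preference, and Shi et al. (2025) brought them into the game-theoretic setting. The Condorcet consistency of NLHF (Maura-Rivero et al., 2025; Liu et al., 2025) explains its collapse under the BTL model. Known routes to proportional representation change the regularizer (Xiao et al., 2024) or the aggregation rule (Kim et al., 2025). Ahmed et al. (2026) treat uncertainty in the payoff as an adversary to guard against. We keep the unregularized game and choose the law of its entries.

Section 3 starts from the classical link between extreme-value noise and Luce's choice rule (Yellott, 1977). It also uses the principle that choice probabilities are derivatives of an expected optimal value (McFadden, 1981). Quantal response equilibrium (McKelvey and Palfrey, 1995) applies such noise privately to each action. Here each matrix entry is perturbed, and both players see the result.

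Work on random zero-sum games mostly concerns identically distributed entries. It describes the support of the solution (Fisher and Reeves, 1995; Jonasson, 2004; Roberts, 2006; Brandl, 2017) and the value (Cosson and Massoulié, 2026). Closest to our estimates is Zhou (2026). For i.i.d. symmetric entries of finite variance, that paper shows that the solution uses about half of the actions and has squared norm of order $1/n$. Lemma 4.2 is a coarser norm bound for tournaments. Theorem 5.1 gives less precise information than a support asymptotic, but it allows arbitrary laws, dependence within pairs, and an arbitrary diagonal. Both proofs borrow the use of random rounding to build nets from Livshyts (2021).

## 2 Preliminaries

Fix a prompt with responses $y_1,\dots,y_n$, where $n\ge2$, and assume (1.1). The target $\pi^*$ is then an arbitrary positive probability vector, and $\mathcal P(y_i\succ y_j)=\pi_i^*/(\pi_i^*+\pi_j^*)$. As in Theorem 5.1 of Shi et al. (2025), all positive targets are allowed, including those with equal coordinates.

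**Definition 2.1 (Stochastic Mapping).** A stochastic mapping $\Psi$ consists of a probability law $\nu_{\mathrm d}$ on $\mathbb R$ and laws $(\nu_t)_{0<t<1}$ on $\mathbb R^2$, where $\nu_{1-t}$ is obtained from $\nu_t$ by swapping the coordinates. Its payoff matrix $A$ is generated by the independent draws

$$A_{ii}\sim\nu_{\mathrm d},\qquad (A_{ij},A_{ji})\sim\nu_{\mathcal P(y_i\succ y_j)}\quad(i<j).$$

The laws depend on neither $n$ nor $\pi^*$. The definition covers independent noise in every entry, antisymmetric noise, and deterministic payoffs with a constant diagonal.

A *Nash solution* is a probability vector $\pi$ maximizing $\min_j(\pi^\top A)_j$ for the realized matrix. It is almost surely unique for a Gaussian matrix (Jonasson, 2004), and hence for any matrix with a density.

We will use two standard facts.

**Lemma 2.2 (Rounding).** For every $u\in\mathbb R^n$ there is a random $z\in\mathbb Z^n$ with independent coordinates such that

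$$\mathbb Ez=u,\qquad \mathbb E\|z\|_1=\|u\|_1,\qquad \operatorname{Var}z_i\le\min\{1/4,|u_i|\}.$$

For $0<\kappa<1$, the set $\mathcal Z_\kappa=\{z\in\mathbb Z^n:\|z\|_1\le\kappa n\}$ has at most $e^{H(\kappa)n}$ elements, where $H(\kappa)=\kappa\log\frac1\kappa+\log\frac{1+\kappa}{1-\kappa}$ tends to $0$ with $\kappa$.

*Proof.* Round each coordinate without bias to an adjacent integer. For the count, note that $|\mathcal Z_\kappa|\kappa^{\kappa n}\le\sum_{z\in\mathbb Z^n}\kappa^{\|z\|_1}=\big(\frac{1+\kappa}{1-\kappa}\big)^n$. ∎

**Lemma 2.3 (Random Signs).** Let $Z=\sum_i\pm b_i$ with independent fair signs. Each of the events $Z\ge\|b\|_2/2$ and $Z\le-\|b\|_2/2$ has probability at least $3/32$. Hence $\mathbb P(|Z+c|\ge\|b\|_2/2)\ge3/32$ for every $c\in\mathbb R$.

*Proof.* Apply the Paley–Zygmund inequality to $Z^2$, using $\mathbb EZ^4\le3\|b\|_2^4$, and then use symmetry. ∎

**Notation.** In proofs we write $w=\pi^*$. For $S\subseteq[n]=\{1,\dots,n\}$, let $\pi(S)=\sum_{i\in S}\pi_i$. We write $\wedge$ and $\vee$ for minimum and maximum, and $\log_+x=(\log x)\vee0$. The letter $C$ denotes an absolute constant that may change between occurrences.

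## 3 Preference Matching on Average

In this section, we study $\mathbb E\pi$, the distribution of the response obtained by drawing the game, solving it, and sampling from its solution. We define the matching criterion and give a mapping that meets it in Theorem 3.2. The proof is in Section 3.1.

Since the purpose of matching is to protect minority responses, we ask for a relative guarantee.

**Definition 3.1 (Matching on Average).** A stochastic mapping is $\varepsilon$-matching on average if, for every $n$ and $\pi^*$, the Nash solution is almost surely unique and $\mathbb E\pi_i\ge(1-\varepsilon)\pi_i^*$ for all $i$.

This implies $\|\mathbb E\pi-\pi^*\|_1\le2\varepsilon$ and, for $\varepsilon<1$, $\mathrm{KL}(\pi^*\,\|\,\mathbb E\pi)\le-\log(1-\varepsilon)$.

> *How small can $\varepsilon$ be for a mapping that does not know $n$?*

For $\beta>0$, define the *Fréchet mapping* by

$$A_{ij}=\left(\frac{\mathcal P(y_i\succ y_j)}{\mathcal P(y_j\succ y_i)}\cdot\frac1{X_{ij}}\right)^{\beta},\qquad i,j\in[n], \tag{3.1}$$

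where the $X_{ij}$ are independent standard exponential variables.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every $\beta>0$, the Fréchet mapping is $C\beta^{-2}$-matching on average.*

To see the mechanism, note that the largest entry of any column lies in row $i$ with probability $\pi_i^*$, independently of its size. For fixed $n$ and $\beta\to\infty$, the Nash solution concentrates on the best reply to the column with the smallest maximum. That reply is an exact sample from $\pi^*$.

The difficulty is that $\beta$ must be chosen before $n$. For large $n$, many columns can have comparable maxima, and a row can gain weight by answering several of them at once. The theorem bounds this effect uniformly. The effect is already present with two responses, as we show in Appendix B.

**Proposition 3.3.** *For $n=2$, with $\zeta(2)=\sum_{k\ge1}k^{-2}$,*

$$\lim_{\beta\to\infty}\beta^2(\mathbb E\pi_1-\pi_1^*)=2\zeta(2)\,(\pi_1^*\pi_2^*)^2(\pi_1^*-\pi_2^*).$$

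*In particular, the order $\beta^{-2}$ in Theorem 3.2 cannot be improved.*

### 3.1 Proof of Theorem 3.2

The matrix has a density, so the solution is almost surely unique. Taking $C\ge16$, we may assume $\beta\ge4$.

For a positive matrix $A$, consider the covering program and its dual,

$$V=\min\Big\{\sum_ix_i:\ x\ge0,\ A^\top x\ge\mathbf 1\Big\}=\max\Big\{\sum_ju_j:\ u\ge0,\ Au\le\mathbf 1\Big\}.$$

The game has value $1/V$, and its Nash solutions are the normalized minimizers $x/V$. Covering column $j$ alone costs $d_j=1/\max_iA_{ij}$. Let $V_{-j}$ be the optimum with column $j$ deleted, and put

$$D=\sum_jd_j,\qquad D_{-j}=D-d_j,\qquad R_j=V_{-j}+d_j-V.$$

Thus $R_j$ is the saving from covering column $j$ together with the others. We first bound it by interactions between pairs of columns.

**Lemma 3.4.** *For every positive matrix, $V_{-j}\le D_{-j}$, $\ 0\le R_j\le d_j\wedge D_{-j}$, and*

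$$R_j\le\sum_{k\ne j}d_jd_k\sum_i(A_{ij}\wedge A_{ik}). \tag{3.2}$$

*Proof.* Covering columns separately gives $V_{-j}\le D_{-j}$ and $V\le V_{-j}+d_j$. Together with $V\ge V_{-j}\vee d_j$, this proves the first two claims.

Let $u$ be dual optimal without column $j$, so that $u_k\le d_k$. Define

$$K_i=\{k\ne j:A_{ik}<A_{ij}\},\qquad \eta=\max_i\sum_{k\in K_i}d_kA_{ik},\qquad \theta_k=\max_{i:\,k\notin K_i}d_jA_{ij}\quad(k\ne j),$$

where an empty maximum is zero. Then $\theta_k\le1$, and $d_j\eta+\sum_{k\ne j}d_k\theta_k$ is at most the right side of (3.2). If $\eta\ge1$, we are done because $R_j\le d_j$.

Otherwise, set $u'_j=(1-\eta)d_j$ and $u'_k=(1-\theta_k)u_k$ for $k\ne j$. For a row $i$, let $b=d_jA_{ij}\le1$ and $f=\sum_{k\in K_i}A_{ik}u_k\le\eta$. Then

$$(Au')_i\le(1-\eta)b+f+(1-b)(1-f)=1+b(f-\eta)\le1.$$

So $u'$ is feasible, and $V\ge V_{-j}+d_j-d_j\eta-\sum_{k\ne j}d_k\theta_k$. ∎

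Now let $A$ be given by (3.1), and set

$$T_{ij}=X_{ij}/w_i,\qquad T_j=\min_iT_{ij},\qquad a_j=w_jT_j.$$

Then $A_{ij}=(w_jT_{ij})^{-\beta}$ and $d_j=a_j^\beta$. The variable $T_{ij}$ is exponential with rate $w_i$, and $T_1,\dots,T_n$ are independent standard exponentials. The next lemma bounds the shortfall of every response by one common quantity.

**Lemma 3.5.** *Let $Q=\sum_j\mathbb E[T_jR_j/D]$. Then $\mathbb E\pi_i\ge(1-2Q/\beta)w_i$ for every $i$.*

*Proof.* Fix $i$. For $h\ge0$, let $F(h)$ be the value of $-\mathbb E\log V$ when the rates of $T_{i1},\dots,T_{in}$ are raised to $w_i+h$ and the column factors $w_j$ are unchanged. It is finite because $\max_jd_j\le V\le n\max_jd_j$. We realize this change in two ways.

First, multiply row $i$ by $\lambda=(1+h/w_i)^\beta$. Equivalently, reduce the cost of $x_i$ to $1/\lambda$. The unique minimizer stays optimal for $\lambda$ near $1$, so the derivative of $-\log V$ at $\lambda=1$ is $x_i/V=\pi_i$. The change in $-\log V$ always lies in $[0,\log\lambda]$. Dominated convergence gives

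$$F'(0+)=\beta\,\mathbb E\pi_i/w_i. \tag{3.3}$$

Second, replace each $T_{ij}$ by $T_{ij}\wedge T'_j$, where the $T'_j$ are new independent exponentials of rate $h$. The new optimum is at most $V$. It is also at most $V_{-j}+(w_jT'_j)^\beta$ for each $j$. Restricting to the disjoint events on which $T'_j$ is the only new variable below $L$, we get

$$F(h)-F(0)\ge he^{-hnL}\sum_j\int_0^L\mathbb E\log_+\frac{V}{V_{-j}+(w_jt)^\beta}\,dt.$$

Divide by $h$, let $h\downarrow0$, and then let $L\to\infty$. This yields

$$F'(0+)\ge\sum_j\mathbb E\int_0^{T_j}\log_+\frac{V}{V_{-j}+(w_jt)^\beta}\,dt. \tag{3.4}$$

Adding $D_{-j}-V_{-j}\ge0$ to both numerator and denominator cannot increase $\log_+$ of the ratio. Put $f_j(t)=\log(D_{-j}+(w_jt)^\beta)$. Since $R_j\le D/2$, the integrand is at least

$$\log(D-R_j)-f_j(t)\ge f_j(T_j)-f_j(t)-2R_j/D.$$

The standard exponential $T_j$ is independent of $D_{-j}$, and its density equals its survival function. Therefore

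$$\mathbb E\int_0^{T_j}\big(f_j(T_j)-f_j(t)\big)dt=\mathbb E\int_0^{T_j}tf_j'(t)\,dt=\mathbb E[T_jf_j'(T_j)]=\beta\,\mathbb E\frac{d_j}D.$$

Summing over $j$ in (3.4) gives $F'(0+)\ge\beta-2Q$. The lemma follows from (3.3). ∎

It remains to prove $Q\le C/\beta$. Write $\sigma=\sum_iw_i^2$ and $m=\max_iw_i$.

**Lemma 3.6.** *For every $j$,*

$$\mathbb E[R_j\mid T_1,\dots,T_n]\le2\sigma\sum_{k\ne j}(1+T_j)(1+T_k)(a_j\wedge a_k)^{\beta-1}(a_j\vee a_k).$$

*Proof.* Condition on $T_1,\dots,T_n$. The columns remain independent. Row $i$ attains the minimum $T_j$ with probability $w_i$, and otherwise $T_{ij}-T_j$ is exponential with rate $w_i$. Thus, for $x\ge a_j$,

$$\mathbb P(w_jT_{ij}\le x)\le w_i\Big(1+\frac{x-a_j}{w_j}\Big)\le w_i(1+T_j)\frac x{a_j}.$$

Let $M=w_jT_{ij}\vee w_kT_{ik}$ and $a=a_j\vee a_k$, so that $M\ge a$. Then

$$\mathbb E[A_{ij}\wedge A_{ik}]=\int_a^\infty\beta x^{-\beta-1}\,\mathbb P(M\le x)\,dx\le\frac\beta{\beta-2}\,w_i^2(1+T_j)(1+T_k)\frac{a^{2-\beta}}{a_ja_k}.$$

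Insert this into (3.2). ∎

To sum these interactions without losing a factor depending on $n$, set $a_*=(m/2)^\beta$ and define, for $a>0$,

$$N_p(a)=\sum_j\Big(1+\frac a{w_j}\Big)^pe^{-a/w_j},\qquad g(a)=\mathbb E\frac{a^\beta}{a^\beta+D},\qquad \hat g(a)=g(a)\Big(1\wedge\frac a{a_*}\Big).$$

Because $\sum_jw_j=1$,

$$N_0(a)\le1/a,\qquad N_8(a)\le C/a,\qquad \int_0^\infty N_6(a)\,da\le C. \tag{3.5}$$

The following estimates are proved in Appendix A.

**Lemma 3.7.** *For all $a>0$,*

$$\text{(i)}\ \ N_0(a)g(a)\le4a^{1-1/\beta}/m,\qquad\qquad \text{(ii)}\ \ N_0(a)\hat g(a)\le640\,a/\sigma.$$

We need two more observations. If $J$ has one or two elements and $a_j\le a$ for all $j\in J$, then $a^\beta+D\le3(a^\beta+\sum_{k\notin J}d_k)$. By independence,

$$\mathbb E\frac{a^\beta}{a^\beta+\sum_{k\notin J}d_k}\le\frac{3g(a)}{\prod_{j\in J}\mathbb P(a_j\le a)}. \tag{3.6}$$

Also, with $z=a/w_j$,

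$$\frac{\mathbb P(a_j\in da)}{\mathbb P(a_j\le a)}=\frac{ze^{-z}}{1-e^{-z}}\frac{da}a\le(1+z)e^{-z}\frac{da}a. \tag{3.7}$$

Split $Q=Q_1+Q_2$ according to whether $a_j<a_*$ or $a_j\ge a_*$ in the $j$th term.

**The term $Q_1$.** Using $R_j\le d_j$, (3.6) and (3.7),

$$Q_1\le3\int_0^{a_*}N_2(a)g(a)\frac{da}a.$$

On this range $N_0(a)\ge1/e$, so Hölder's inequality and (3.5) give $N_2\le N_0^{3/4}N_8^{1/4}\le Ca^{-1/4}N_0$. By Lemma 3.7(i) and $\beta\ge4$, we have $N_2g\le Ca^{1/2}/m$. Hence

$$Q_1\le Ca_*^{1/2}/m\le C\,2^{-\beta/2}.$$

**The term $Q_2$.** Apply Lemma 3.6, and label each pair so that $a_j$ is the larger value:

$$Q_2\le4\sigma\sum_j\sum_{k\ne j}\mathbb E\Big[(1+T_j)^2(1+T_k)^2\Big(\frac{a_k}{a_j}\Big)^{\beta-1}\frac{d_j}D\ \mathbb 1\{a_k\le a_j,\ a_j\ge a_*\}\Big].$$

Condition on $a_j=a$ and $a_k=b$. By (3.6), (3.7) and $\mathbb P(a_k\le a)\ge\mathbb P(a_k\le b)$,

$$Q_2\le12\sigma\iint_{0<b\le a}N_3(a)N_3(b)\Big(\frac ba\Big)^{\beta-1}\hat g(a)\,\frac{da}a\frac{db}b.$$

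The function $\hat g(a)/a^{\beta+1}$ is nonincreasing, so $\hat g(a)\le(a/b)^{(\beta+1)/2}\sqrt{\hat g(a)\hat g(b)}$ for $b\le a$. With $\phi=N_3\sqrt{\hat g}$, the integrand is therefore at most

$$\tfrac12\big(\phi(a)^2+\phi(b)^2\big)\,(b/a)^{(\beta-3)/2}.$$

Integrate out the free variable in each term. Then use $N_3^2\le N_0N_6$, Lemma 3.7(ii) and (3.5):

$$Q_2\le\frac{24\sigma}{\beta-3}\int_0^\infty N_3(a)^2\hat g(a)\frac{da}a\le\frac C{\beta-3}\int_0^\infty N_6(a)\,da\le\frac C\beta.$$

Thus $Q\le C/\beta$, and Lemma 3.5 completes the proof. ∎

## 4 Preference Matching for Groups

In this section, we turn from the average to a single realization of the game, which corresponds to one aligned model. We state a guarantee for groups of responses in Theorem 4.1 and prove it in Section 4.1.

An opinion can usually be expressed by many different responses. Its representation is then measured by $\pi(S)$ for a set $S$ that is fixed before the noise is drawn but unknown to the designer.

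> *Can one realization of the game give such a group its target probability?*

Let $G$ be a skew-symmetric matrix with independent fair signs above the diagonal. Define the *sign mapping* by

$$A_{ij}=\frac{\mathcal P(y_j\succ y_i)}{\mathcal P(y_i\succ y_j)}\,G_{ij}. \tag{4.1}$$

**Theorem 4.1.** *Under the sign mapping, every realization has a unique Nash solution $\pi$. There is an absolute constant $C$ such that, for every $n$, every $\pi^*$ and every $S\subseteq[n]$,*

$$\mathbb E\big(\pi(S)-\pi^*(S)\big)^2\le C\|\pi^*\|_2^2.$$

The quantity $\|\pi^*\|_2^2\le\max_i\pi_i^*$ is the probability that two independent samples from the target coincide. The error is thus small whenever no individual response is likely, with no restriction on the range of the rewards. Every entry of (4.1) has mean zero, so the preferences act only through the size of the noise.

The factor $\pi_j^*/\pi_i^*$ comes from the payoff $(\pi_j^*/\pi_i^*)(n\delta_{ij}-1)$ of Shi et al. (2025, Section 5), which matches the target but requires $n$. In that payoff, $n$ serves to make the value of the game zero. A random tournament has value zero without any tuning.

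### 4.1 Proof of Theorem 4.1

Every skew-symmetric matrix with off-diagonal entries $\pm1$ admits exactly one probability vector $q$ with $q^\top G\ge0$ (Fisher and Ryan, 1992).

For a policy $p$, put $\tilde p_i=p_i/w_i$. Then $(p^\top A)_j=w_j(\tilde p^\top G)_j$. Since $\tilde p^\top G\tilde p=0$, we have $\min_j(p^\top A)_j\le0$, with equality exactly when $\tilde p$ is proportional to $q$. The unique Nash solution is therefore

$$\pi_i=\frac{w_iq_i}{\sum_kw_kq_k}. \tag{4.2}$$

**Lemma 4.2.** $\mathbb E\|q\|_2^2\le C/n$.

*Proof.* Fix $\kappa\le1/2$ with $H(\kappa)\le1/2048$. A vector $z\in\mathcal Z_\kappa$ vanishes on at least $n/2$ coordinates $j$. For those $j$, the sums $(z^\top G)_j$ are independent. By Lemma 2.3 and Hoeffding's inequality, at least $n/32$ of them are at most $-\|z\|_2/2$, except with probability $e^{-n/1024}$. So, with probability at least $1-e^{-n/2048}$,

$$\sum_j\big((z^\top G)_j\wedge0\big)^2\ge\frac n{128}\|z\|_2^2\qquad\text{for all }z\in\mathcal Z_\kappa. \tag{4.3}$$

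Fix such a $G$, let $k=\kappa n/4$, and round $kq$ by Lemma 2.2. By Markov's inequality, some outcome satisfies

$$\|z\|_1\le4k,\qquad \|z-kq\|_2^2\le4k,\qquad \|(z-kq)^\top G\|_2^2\le4nk.$$

Since $q^\top G\ge0$, the left side of (4.3) is at most $4nk$. Thus $\|z\|_2^2\le512k$ and $k\|q\|_2\le25\sqrt k$, which gives $\|q\|_2^2\le C/n$. On the exceptional event, use $\|q\|_2\le1$. ∎

Put $e_i=nq_i-1$. By the uniqueness of $q$, these variables are exchangeable. They sum to zero, so $\mathbb Ee_ie_j=-\mathbb Ee_1^2/(n-1)$ for $i\ne j$. Lemma 4.2 gives $\mathbb Ee_1^2\le C$. Hence, for every fixed $b\in\mathbb R^n$,

$$\mathbb E\Big(\sum_ib_ie_i\Big)^2\le\frac n{n-1}\|b\|_2^2\,\mathbb Ee_1^2\le C\|b\|_2^2. \tag{4.4}$$

Rearranging (4.2) gives

$$\pi(S)-w(S)=\sum_{i\in S}w_ie_i-\pi(S)\sum_iw_ie_i.$$

Since $0\le\pi(S)\le1$, applying (4.4) to the two sums proves the theorem. ∎

## 5 Impossibility of Matching in Total Variation

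In this section, we identify the part of the impossibility theorem that survives randomization. We state it in Theorem 5.1, derive two consequences, and give the proof in Section 5.1.

Theorem 3.2 averages over the noise, and Theorem 4.1 sums over a group. It is natural to try to do without both.

> *Can one realization of the game be close to the target response by response?*

For $U\subseteq[n]$, the *two-level target* $w^U$ assigns $2/(n+|U|)$ to each response in $U$ and $1/(n+|U|)$ to each other response.

**Theorem 5.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every stochastic mapping and every sufficiently large $n$ divisible by $4$, there is a two-level target $\pi^*$ such that, with probability at least $1/3$, some Nash solution satisfies $\|\pi-\pi^*\|_1>\varepsilon_0$.*

Only the threshold for $n$ depends on the mapping.

**Corollary 5.2.** *Suppose the Nash solution is almost surely unique. For the targets in Theorem 5.1, there is a fixed set $S$ with*

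$$\mathbb E\big(\pi(S)-\pi^*(S)\big)^2\ge\frac{\varepsilon_0^2}{24}\|\pi^*\|_2^2.$$

*Proof.* The average of the left side over all $S\subseteq[n]$ is $\frac14\mathbb E\|\pi-\pi^*\|_2^2\ge\varepsilon_0^2/(12n)$. Moreover, $\|\pi^*\|_2^2\le2/n$. ∎

**Remark 5.3.** Randomness is indispensable in Theorems 3.2 and 4.1. For a deterministic mapping with unique solutions, $\mathbb E\pi=\pi$, so Theorem 5.1 bounds the error on average from below. By symmetry, $\pi$ is constant on $U$ and on its complement. The group $U$ therefore has error greater than $\varepsilon_0/2$, although $\|\pi^*\|_2\to0$.

### 5.1 Proof of Theorem 5.1

Set $\delta=1/100$ and $\gamma=1/2000$. Choose $\kappa\le1/100$ with $H(\kappa)<\gamma/512$, and let $\varepsilon_0=\min\{\kappa\delta/3,\ \gamma/200\}$.

We use targets $w=w^U$ with $|U|\in\{n/4,n/2\}$, for which $2/(3n)\le w_i\le2/n$. We refer to $U$ and its complement as the two *classes*. Call a realization *successful* if all its Nash solutions are within $\varepsilon_0$ of $w$ in $\ell_1$. It suffices to find a target for which success has probability at most $1/2+o(1)$.

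Choose an optimal vertex $(\pi,v)$ of the linear program

$$\max\Big\{v:\ \pi\ge0,\ \sum_i\pi_i=1,\ (\pi^\top A)_j\ge v\text{ for all }j\Big\}.$$

Call column $j$ *tight* if $(\pi^\top A)_j=v$. At a vertex at least $n$ inequalities are active, so the number of non-tight columns is at most the number of zero coordinates of $\pi$. Each zero coordinate contributes at least $2/(3n)$ to $\|\pi-w\|_1$. Hence

$$\text{on success, at most }2\varepsilon_0n\text{ columns are not tight.} \tag{5.1}$$

**Case 1: $\nu_{1/2}$ or $\nu_{2/3}$ is not a point mass.** We show that a vector near $w$ is unlikely to equalize so many columns.

Take $|U|=n/2$. There is a class $B$ whose columns have nonconstant off-diagonal entries in the rows of at least one class. Choose $L=\lfloor\gamma n\rfloor$ disjoint pairs of columns in $B$, and let $J$ be their union. Let $\xi^\ell\in\mathbb R^n$ be the difference of the two columns in pair $\ell$, and put

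$$\tau_\ell^2=\sum_{i\notin J}(\xi_i^\ell)^2.$$

The variables $\xi_i^\ell$, for $i\notin J$ and $\ell\le L$, are independent and symmetric. They are independent of the $J\times J$ block of $A$, and their laws depend only on the class of $i$. Each class has at least $n/4$ members outside $J$, so $\tau_\ell\to\infty$ in probability.

In place of moments, we use the following consequence of exchangeability. Among $M$ i.i.d. nonnegative variables, each has an expected share at most $1/M$ of their sum, with $0/0=0$.

*Step 1: most pairs are regular.* Call pair $\ell$ *regular* if $\tau_\ell>0$ and $\|\xi^\ell\|_2^2\le3\tau_\ell^2$. Let its columns be $j$ and $j'$. The variables $(\xi_i^\ell)^2$ for $i\in B\setminus\{j,j'\}$ are i.i.d., and those indexed by $J\setminus\{j,j'\}$ have a total expected share at most $4\gamma$. Their sum therefore exceeds $\tau_\ell^2$ with probability at most $8\gamma$.

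The laws of $\xi_j^\ell$ and $\xi_{j'}^\ell$ do not depend on $n$, so the sum of their squares exceeds $\tau_\ell^2$ with probability $o(1)$. For large $n$, a pair is thus irregular with probability at most $10\gamma$. By Markov's inequality, with probability at least $1/2$,

$$\text{at most }20\gamma L\text{ pairs are irregular.} \tag{5.2}$$

*Step 2: every grid point near $w$ separates many pairs.* For $z\in\mathbb Z^n$, put $x(z)=w+\delta z/n$. Say that $z$ *separates* pair $\ell$ if

$$|\langle x(z),\xi^\ell\rangle|>\frac{\tau_\ell}{5n}.$$

Fix $z\in\mathcal Z_\kappa$ and condition on the $J\times J$ block. The $L$ separation events are then independent.

Let $I=\{i\notin J:z_i=0\}$. The support of $z$ carries an expected share at most $4\kappa$ of $\tau_\ell^2$. So, with probability at least $1-8\kappa-o(1)\ge2/3$, we have $\sum_{i\in I}(\xi_i^\ell)^2\ge\tau_\ell^2/2>0$. On this event,

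$$\Big(\sum_{i\in I}w_i^2(\xi_i^\ell)^2\Big)^{1/2}\ge\frac{\sqrt2\,\tau_\ell}{3n}>\frac{2\tau_\ell}{5n}.$$

Condition also on all the $|\xi_i^\ell|$ and on the signs outside $I$, and apply Lemma 2.3. It follows that each pair is separated with probability at least $\frac23\cdot\frac3{32}=\frac1{16}$.

By Hoeffding's inequality, $z$ separates fewer than $L/32$ pairs with probability at most $e^{-L/512}$. A union bound using Lemma 2.2 shows that, with probability $1-o(1)$,

$$\text{every }z\in\mathcal Z_\kappa\text{ separates at least }L/32\text{ pairs.} \tag{5.3}$$

*Step 3: rounding the solution.* Suppose a successful realization satisfies (5.2) and (5.3). Apply Lemma 2.2 to $u=n(\pi-w)/\delta$, so that $\mathbb Ex(z)=\pi$.

Consider a regular pair whose columns are both tight. Over the rounding, $\langle x(z),\xi^\ell\rangle$ has mean zero and variance at most $3\delta^2\tau_\ell^2/(4n^2)$. By Chebyshev's inequality, the pair is separated with probability at most $19\delta^2$.

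By Markov's inequality, some outcome has $\|z\|_1\le3\varepsilon_0n/\delta\le\kappa n$ and separates at most $57\delta^2L$ such pairs. By (5.1) and (5.2), the total number of pairs it separates is at most

$$57\delta^2L+20\gamma L+2\varepsilon_0n\le(0.0257+o(1))L<L/32.$$

This contradicts (5.3). Hence success has probability at most $1/2+o(1)$.

**Case 2: $\nu_{1/2}$ and $\nu_{2/3}$ are point masses.** The diagonal may still be random. Subtract a constant from all entries so that the off-diagonal entries within each class vanish. Let $b$ be the common entry for $i\in U$, $j\notin U$, and let $b'$ be the common entry for $i\notin U$, $j\in U$.

Suppose first that $b=b'=0$. The law of $A$ then does not depend on $U$. For $|U|=n/2$, the targets $w^U$ and $w^{[n]\setminus U}$ are at distance $2/3$. No matrix is successful for both, so one of them has success probability at most $1/2$.

Otherwise, $\varphi(p)=bp-b'(1-p)$ has at most one zero. The two sizes of $U$ give $w(U)=2/5$ and $w(U)=2/3$. Choose a size for which $\varphi$ has no zero within distance $\varepsilon_0$ of $w(U)$.

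Fix $M$ with $\mathbb P(|A_{jj}|\le M)\ge1/2$. With probability $1-o(1)$, each class has at least $n/10$ indices with $|A_{jj}|\le M$. On success, at most $\varepsilon_0n$ indices have $\pi_j>3/n$. By (5.1), each class then contains a tight column with $|\pi_jA_{jj}|\le3M/n$. Equating the payoffs of these two columns gives

$$|\varphi(\pi(U))|\le6M/n.$$

This is impossible for large $n$, because $|\pi(U)-w(U)|\le\varepsilon_0$. So success has probability $o(1)$, which completes the proof. ∎

## 6 Conclusions

Independent noise in the payoff changes what game-theoretic alignment can achieve. Without knowing the number of responses, the Fréchet mapping matches preferences on average to any prescribed accuracy. The sign mapping matches fixed groups in a single realization, at the optimal rate. Matching in total variation within one realization is impossible for every stochastic mapping.

Several questions remain open. Theorem 3.2 shows that the infimum of the error on average is zero, but we do not know whether some mapping attains it. Our two positive results use different mappings, and it would be useful to have one mapping with both guarantees. The lower bound uses responses of equal reward, and we have not treated the restriction to distinct rewards. Finally, our results concern exact solutions of games with unbounded payoffs. Whether bounded payoffs or practical training algorithms can retain these guarantees is left for future work.

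## Appendix A: Proof of Lemma 3.7

If $K$ is a sum of independent Bernoulli variables, then

$$\mathbb E\frac1{1+K}=\int_0^1\mathbb Es^K\,ds\le\int_0^1e^{-(1-s)\mathbb EK}\,ds\le1\wedge\frac1{\mathbb EK}. \tag{A.1}$$

The number of indices with $a_j>a$ has mean $N_0(a)$ and is at most $D/a^\beta$. Therefore

$$N_0(a)g(a)\le1. \tag{A.2}$$

**Part (i).** Assume $w_1=m$, and let $K$ count the indices $j\ge2$ with $a_j>a$. Since $N_0\le1+\mathbb EK$, (A.1) gives $\mathbb E(1+K)^{-1}\le2/N_0$. The variable $a_1$ is independent of $K$ and has density at most $1/m$. Using $\int_0^\infty(1+x^\beta)^{-1}dx\le2$ and Jensen's inequality,

$$g(a)\le\frac am\,\mathbb E\int_0^\infty\frac{dx}{1+K+x^\beta}\le\frac{2a}m\,\mathbb E(1+K)^{-(1-1/\beta)}\le\frac{2a}m\Big(\frac2{N_0}\Big)^{1-1/\beta}.$$

Multiply by $N_0$ and use $N_0\le1/a$.

**Part (ii).** If $a\ge\sigma$, use (A.2). If $\sigma<8m^2$, note that $a^{-1/\beta}(1\wedge a/a_*)\le a_*^{-1/\beta}=2/m$. Part (i) then gives $N_0\hat g\le8a/m^2\le64a/\sigma$.

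It remains to treat $a<\sigma$ and $\sigma\ge8m^2$. We claim that, for a standard exponential $T$, $\lambda\ge1/2$ and $0<s\le1$,

$$\mathbb Ee^{-s(\lambda T)^\beta}\le(1+s\lambda^2/80)^{-1/2}. \tag{A.3}$$

Put $y=\sqrt s\,\lambda$. If $y\ge3$, the left side is at most

$$\mathbb P(\lambda T<1)+\int_0^\infty e^{-y^2t^2}dt\le2/y.$$

If $y\le3$, use $(\lambda T)^\beta\ge\lambda^2$ on the event $T\ge2$. The left side is then at most

$$1-e^{-2}(1-e^{-y^2})\le1-y^2/80.$$

Each bound implies (A.3) in its range.

Let $\mathcal H=\{j:w_j\ge\sigma/2\}$. Since $\sum_{j\notin\mathcal H}w_j^2\le\sigma/2$, the numbers $\rho_j=8w_j^2/\sigma\le1$ satisfy $\sum_{j\in\mathcal H}\rho_j\ge4$. Bernoulli's inequality gives

$$1+\frac{sw_j^2}{80a^2}\ge\Big(1+\frac{s\sigma}{640a^2}\Big)^{\rho_j}.$$

Use $(1+x)^{-1}\le\int_0^1e^{-sx}ds$ for $x\ge0$, and apply (A.3) with $\lambda=w_j/a$ for each $j\in\mathcal H$:

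$$g(a)\le\int_0^1\prod_{j\in\mathcal H}\mathbb Ee^{-s(a_j/a)^\beta}\,ds\le\int_0^\infty\Big(1+\frac{s\sigma}{640a^2}\Big)^{-2}ds=\frac{640a^2}\sigma.$$

Since $\hat g\le g$ and $N_0\le1/a$, part (ii) follows. ∎

## Appendix B: Proof of Proposition 3.3

We use the notation of Section 3.1, with $i=1$ in the definition of $F$. Let $\Sigma=2-w_1T_{11}-w_1T_{12}$. Differentiating the exponential densities and applying (3.3) gives

$$\beta\,\mathbb E\pi_1=w_1F'(0+)=-\mathbb E[\Sigma\log V].$$

The same change of rates divides each $T_j$ by $1+h$ in distribution, so it raises $-\mathbb E\log(d_1\vee d_2)$ by $\beta\log(1+h)$. Hence $\beta w_1=-\mathbb E[\Sigma\log(d_1\vee d_2)]$, and

$$\beta(\mathbb E\pi_1-w_1)=-\mathbb E[\Sigma\Delta],\qquad \Delta=\log\frac V{d_1\vee d_2}. \tag{B.1}$$

Let $I_j$ be the row attaining $T_j$, and let $\Gamma_j=|T_{1j}-T_{2j}|$. These variables are independent of $(T_1,T_2)$. If $I_1=I_2$, then $\Delta=0$. The event $I_1\ne I_2$ has probability $2w_1w_2$. On it, averaging $\Sigma$ over the gaps $\Gamma_1,\Gamma_2$ gives $1-w_1(T_1+T_2)$.

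Substitute $T_2=(w_1/w_2)T_1e^{s/\beta}$, so that $d_2=d_1e^s$ and $dT_2=T_2\,ds/\beta$. Since $d_1\vee d_2\le V\le D$,

$$0\le\Delta\le\log(1+e^{-|s|}).$$

Fix $s$, $T_1$ and the gaps, with $I_1\ne I_2$. For $i\ne I_j$, we have $d_jA_{ij}=(T_j/(T_j+\Gamma_j))^\beta\to0$. Thus $(d_1,d_2)/(1+o(1))$ is dual feasible, and $\Delta$ converges to its upper bound. That bound has integral $\zeta(2)$ over $s\in\mathbb R$.

Since $T_2e^{-T_2}|\Sigma|\le C(1+T_1+\Gamma_1+\Gamma_2)$, dominated convergence applies. In the limit, write $T_1=w_2z$ and $T_2=w_1z$. Then

$$\beta\,\mathbb E[\Sigma\Delta]\ \longrightarrow\ 2\zeta(2)(w_1w_2)^2\int_0^\infty ze^{-z}(1-w_1z)\,dz=2\zeta(2)(w_1w_2)^2(w_2-w_1).$$

Together with (B.1), this proves the proposition. ∎
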